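# Mean-Field Approximation of Cooperative Multi-Agent Reinforcement Learning with Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative multi-agent reinforcement learning (MARL) under hard constraints, which must hold at every step of an infinite horizon with probability one. The usual constrained mean-field control (MFC) problem is the wrong limit here, because unlikely transitions matter and late violations are not discounted. We identify the correct limit. Our main result is that $N$ indivisible agents and a continuum of agents can follow each other forever, against every realization of the noise, within distance $\kappa/N$. The constant $\kappa$ depends only on the numbers of individual states and actions. The result requires independent transitions with fixed supports, and no convexity, contraction or ergodicity. It implies that the smallest enforceable level of any Lipschitz constraint is within $\mathcal O(1/N)$ of the value of a mean-field safety game. The optimal reward converges to that of MFC restricted to the winning region of this game, at all but countably many budgets, and we determine the exponent of convergence at almost every budget. We also give a safe controller whose offline cost is independent of $N$ and whose cost per step is polynomial in $\log N$.

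## 1 Introduction

An operator charges a large fleet of electric vehicles through one substation. Vehicles return at random times, and some of them cannot wait. If the total load exceeds the rating even once, the substation trips. A bound on the expected discounted load is of little use to this operator, who needs a policy that never overloads the substation. Can such a policy be designed by treating the fleet as a continuum?

Mondal, Aggarwal and Ukkusuri (2024) studied constrained MARL (CMARL) with an expected discounted cost, by comparing it with a mean-field problem whose budget is slightly tightened. They named instantaneous constraints as an open direction. We settle the approximation question for such constraints in their almost-sure form.

There are two obstacles. First, the law of large numbers says nothing about feasibility, since a transition of probability $2^{-N}$ must be survived like any other. Feasibility is decided by a game against nature.

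Second, this game seems to have no reason to converge to its continuum version. A continuum can be divided in any proportion, whereas $N$ agents must be rounded. Each rounding costs about $1/N$. Nature sees the rounding before it moves, it can present agents for decision one at a time, and it has unlimited time. With one shared coin in the dynamics, it does turn these errors into a constant gap for every $N$ (Section 8). We prove that it cannot do so when the agents move independently.

### 1.1 Our Contribution

Theorem 1 states that populations of different sizes can follow each other forever, with a discrepancy of at most $\kappa$ agents of the smaller population. The way of following does not depend on the constraint. Hence every Lipschitz hard constraint, including a non-convex or history-dependent one, transfers in both directions between the continuum and $N$ agents with slack $\mathcal O(1/N)$ (Corollary 1). This order is optimal.

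Theorem 2 identifies the limit of the optimal reward for every discount factor, with a rate whose exponent cannot be improved. In general our $\kappa$ is exponential in the number of states. It is polynomial if every action can leave the agent where it is (Theorem 3). Theorem 4 turns the solution of one finite game into a safe controller for every larger population.

The main new tool is a convex set of discrepancies that is preserved by the game and has room for rounding at each of its points. We construct it from a combinatorial fact. If $w$ subsets of a fixed finite set are repeatedly uncrossed and mapped by a fixed monotone map, then the total amount of uncrossing is linear in $w$, however long the process runs.

### 1.2 Related Works

**MFC-based approximation of MARL:** Finite-horizon and discounted bounds appear in Gast and Gaujal (2011), Gu et al. (2021) and Motte and Pham (2023). Bayraktar and Kara (2024) treat average cost under a bound on the Lipschitz constant of the dynamics. These results concern expectations. From Mondal et al. (2024) we take the framework and the device of comparing problems with shifted budgets.

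**Constraints at every step:** Jusup et al. (2024) constrain the deterministic mean-field flow over a finite horizon. Fu and Dubey (2026) treat finite-horizon chance constraints for finite populations. Daudin (2023) proves a mean-field limit for diffusions under almost-sure constraints on a finite horizon. There the control can overpower the noise, so no game appears. Work on weakly coupled MDPs, such as Hong et al. (2026), imposes hard linear budgets on actions, typically with an idle action that makes feasibility automatic.

**Control of populations:** The closest result we know is that of Nilsson and Ozay (2020). They round fractional solutions of infinite-horizon problems with linear counting constraints, for deterministic transition systems and open-loop schedules. Theorem 1 allows nondeterminism, feedback and arbitrary Lipschitz constraints. Bertrand et al. (2017) study adversarial populations in which all agents receive the same action.

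**Online rounding:** Bounded discrepancy is classical for particular assignment and balancing games (Bárány, 1979; Tijdeman, 1980; Fagin and Williams, 1983). Cosson and Massoulié (2024) replace fractional strategies by finite teams in metrical task systems. Our proof uses pipage rounding (Ageev and Sviridenko, 2004), level-set decompositions (Lovász, 1983) and the standard uncrossing step (Schrijver, 2003).

**Shielding:** Restricting a controller to the winning region of a safety game is an established idea (Bertsekas, 1972; Alshiekh et al., 2018). We show that this region has a mean-field limit.

## 2 Model for Cooperative MARL with Hard Constraints

There are $N$ agents with finite state space $\mathcal X$ and finite action space $\mathcal U$. Put $\mathcal E=\mathcal X\times\mathcal U$. We write $\mathcal P_N(\cdot)$ for the probability vectors whose entries are multiples of $1/N$, and $\mathcal P_\infty(\cdot)$ for the whole simplex.

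At time $t$, agent $i$ is in state $x_t^i$ and takes action $u_t^i$. Let $\mu_t^N\in\mathcal P_N(\mathcal X)$ and $\theta_t^N\in\mathcal P_N(\mathcal E)$ be the empirical state and state-action distributions. Agent $i$ receives the reward $r(x_t^i,u_t^i,\theta_t^N)$. Given the history, the next states are independent, with $x_{t+1}^i\sim P(x_t^i,u_t^i,\theta_t^N)$. Define
$$r^{\mathrm{MF}}(\theta)=\sum_{e\in\mathcal E}\theta(e)\,r(e,\theta),\qquad P^{\mathrm{MF}}(\theta)=\sum_{e\in\mathcal E}\theta(e)\,P(e,\theta).$$

A policy $\pi$ is any rule, possibly randomized, that maps the joint history to a joint action. The cost at time $t$ is a function $c_t(\theta_{0:t})$ of $\theta_{0:t}=(\theta_0,\dots,\theta_t)$. The main example is an instantaneous cost $c(\theta_t)$. Running averages, sliding windows and ramp limits are also covered, and several constraints are combined by taking their maximum.

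For $\gamma\in(0,1)$ and a budget $\zeta$, the problem is
$$\sup_\pi\ \mathbb E\sum_{t\ge0}\gamma^t r^{\mathrm{MF}}(\theta_t^N)\quad\text{subject to: } c_t(\theta^N_{0:t})\le\zeta\ \text{ for all } t,\text{ almost surely.}\tag{H-CMARL}$$
Its value is $V_N^*(\mu_0^N,\zeta)$. An infeasible problem has value $-\infty$.

## 3 Model for Mean-Field Control with Hard Constraints

**Assumption 1.** The support $\Gamma(e)\subseteq\mathcal X$ of $P(e,\theta)$ does not depend on $\theta$.

The population may thus affect how likely a transition is, but not whether it is possible.

For $N\in\{1,2,\dots,\infty\}$, the *safety game of size $N$* has two alternating moves.

- From $\mu\in\mathcal P_N(\mathcal X)$, the planner picks $\theta\in\mathcal P_N(\mathcal E)$ with state marginal $\mu$. The set of these choices is $\mathcal A_N(\mu)$.
- From $\theta$, nature divides each mass $\theta(e)$ among the states in $\Gamma(e)$, in multiples of $1/N$ if $N$ is finite. The set of resulting state distributions is $\mathcal R_N(\theta)$.

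The planner pays $\sup_t c_t(\theta_{0:t})$. Let $W_N(\mu)$ be the infimum, over history-dependent planner strategies, of the worst payment when play starts at $\mu$. Define $Q_N(\theta_{0:t})$ in the same way when the first entries are fixed to an arbitrary sequence $\theta_{0:t}$ in $\mathcal P_N(\mathcal E)$ and nature moves next.

A *plan* from $\mu_0$ is a sequence with $\theta_t\in\mathcal A_\infty(\mu_t)$ and $\mu_{t+1}=P^{\mathrm{MF}}(\theta_t)$. Our mean-field problem is
$$\sup_{\text{plans}}\ \sum_{t\ge0}\gamma^t r^{\mathrm{MF}}(\theta_t)\quad\text{subject to: } Q_\infty(\theta_{0:t})\le\zeta\ \text{ for all } t.\tag{H-CMFC}$$
Its value is $V_\infty^*(\mu_0,\zeta)$. Reward is collected along the typical trajectory, but that trajectory may only visit positions from which every deviation could be survived.

## 4 Main Result: Approximation of H-CMARL via H-CMFC

Put
$$\kappa=11\,|\mathcal X|^2|\mathcal U|^2\,16^{|\mathcal X|}.$$

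**Theorem 1.** *Let Assumption 1 hold, and let $N,N'\in\{1,2,\dots,\infty\}$ with $n=\min\{N,N'\}<\infty$. Start two safety games, the first of size $N$ and the second of size $N'$, from the same state distribution or the same state-action distribution. An opponent makes the planner's moves in the second game and nature's moves in the first. After each of these moves, we answer with the corresponding move in the other game. We can answer so that, after every answer, the two positions are within $L_1$ distance $\kappa/n$.*

To compare values, we need two further assumptions.

**Assumption 2.** The costs $c_t$ are uniformly bounded, and $|c_t(\theta_{0:t})-c_t(\theta'_{0:t})|\le S_C\max_{s\le t}|\theta_s-\theta'_s|_1$.

**Assumption 3.** We have $|r^{\mathrm{MF}}|\le M_R$. The maps $r^{\mathrm{MF}}$ and $P^{\mathrm{MF}}$ are Lipschitz in $L_1$, with constants $S_R$ and $S_P\ge1$.

Assumption 3 holds whenever $r$ and $P$ are Lipschitz in $\theta$. If $P$ does not depend on $\theta$, we can take $S_P=1$.

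**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $N\le\infty$. For all positions $\mu^N,\theta^N_{0:t}$ of the game of size $N$ and $\mu,\theta_{0:t}$ of the continuum game,*
$$|W_N(\mu^N)-W_\infty(\mu)|\le S_C\Big(\frac\kappa N+|\mu^N-\mu|_1\Big),$$
$$|Q_N(\theta^N_{0:t})-Q_\infty(\theta_{0:t})|\le S_C\Big(\frac\kappa N+\max_{s\le t}|\theta^N_s-\theta_s|_1\Big).\tag{1}$$

A reserve worth a fixed number of agents therefore protects a population of any size for all time. The proof, in Appendix A, applies to any payment that is Lipschitz in the supremum distance between trajectories, such as a worst-case long-run average.

For the reward, define
$$a_N=\sqrt{\frac{2(|\mathcal X|+\ln N)}{N}},\qquad \epsilon_N=a_N+\frac{|\mathcal X||\mathcal U|}{N}.$$

**Theorem 2.** *Let Assumptions 1–3 hold, and let $|\mu_0^N-\mu_0|_1\le a_N$. For an integer $T\ge1$, put*
$$\Delta=\epsilon_N\sum_{t<T}S_P^t,\qquad G_C=S_C\Big(\Delta+\frac\kappa N\Big),\qquad G_R=\frac{S_R\Delta+2M_R(\gamma^T+T/N)}{1-\gamma}.$$
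*Then, for every $\zeta$,*
$$V_\infty^*(\mu_0,\zeta-G_C)-G_R\ \le\ V_N^*(\mu_0^N,\zeta)\ \le\ V_\infty^*(\mu_0,\zeta+G_C)+G_R.\tag{2}$$
*Consequently, $V_N^*(\mu_0^N,\zeta)\to V_\infty^*(\mu_0,\zeta)$ for all but countably many $\zeta>W_\infty(\mu_0)$. For almost every such $\zeta$, the error is $\mathcal O(\epsilon_N\ln N)$ if $S_P=1$, and*
$$\mathcal O(\epsilon_N^{\alpha}),\qquad \alpha=\frac{\ln(1/\gamma)}{\ln(S_P/\gamma)},$$
*if $S_P>1$. The implied constants depend on the model, $\mu_0$ and $\zeta$.*

The proof is in Appendix B. The policy behind the lower bound follows a mean-field plan while the population behaves typically, and then switches to safe play. It never violates the constraint. No condition such as $\gamma S_P<1$ is needed. Section 8 shows that $\alpha$ cannot be increased.

## 5 Proof of Theorem 1

Call $\mathcal X$ and $\mathcal E$ the two *layers*, and put $\Gamma(x)=\{x\}\times\mathcal U$. A move of either player is then a flow along arcs $(a,b)$ with $b\in\Gamma(a)$. Let $\mathsf B$ map vectors on either layer to vectors on the other:
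$$(\mathsf B\psi)(x)=\min_{e\in\Gamma(x)}\psi(e),\qquad(\mathsf B\phi)(e)=\max_{y\in\Gamma(e)}\phi(y).$$
Two distinct elements are *siblings* if both are states, or if both are state-action pairs with the same state. We write $\delta_b$ for a unit vector. The following lemma is proved in Appendix C.

**Lemma 1.** *There are compact convex sets $K_{\mathcal X}\subset\mathbb R^{\mathcal X}$ and $K_{\mathcal E}\subset\mathbb R^{\mathcal E}$ with the following properties, where $h$ denotes the support function of either set.*

*(a) Each set contains $0$. Its points have coordinate sum $0$ and $L_1$ norm at most $\kappa$.*

*(b) $h(\mathsf B\phi)\le h(\phi)$ for every vector $\phi$ on either layer.*

*(c) For siblings $b,b'$, every point of the set on their layer lies on a translate of the segment $[0,\delta_b-\delta_{b'}]$ that is contained in the set.*

Let $p$ and $q$ be the current positions of the first and second games. We keep $z=n(p-q)$ in the set of the current layer. Initially $z=0$, and by (a) this invariant proves the theorem. Suppose the opponent has moved, and let $K$ be the set of the next layer.

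**Step 1: a fractional answer.** First allow our flow to take arbitrary nonnegative values. The attainable new discrepancies $z'$ form a compact convex set $F$. Fix a vector $\phi$ on the next layer, and answer at each $a$ as follows.

If our population has at least as much mass at $a$ as the opponent's, copy the opponent's flow and send the surplus to a successor that attains $(\mathsf B\phi)(a)$. The contribution of $a$ to $\langle z',\phi\rangle$ is then $z(a)(\mathsf B\phi)(a)$.

Otherwise, copy the opponent's proportions. The contribution is $z(a)\bar\phi$, where $\bar\phi$ is an average of $\phi$ over $\Gamma(a)$. If $a\in\mathcal X$, we are answering in the first game, so $z(a)<0$, and $\bar\phi\ge(\mathsf B\phi)(a)$. If $a\in\mathcal E$, we are answering in the second game, so $z(a)>0$, and $\bar\phi\le(\mathsf B\phi)(a)$. In both cases the contribution is at most $z(a)(\mathsf B\phi)(a)$.

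Summing over $a$ and using (b), we get
$$\min_{z'\in F}\langle z',\phi\rangle\le\langle z,\mathsf B\phi\rangle\le h(\mathsf B\phi)\le h(\phi).$$
Thus no hyperplane strictly separates $F$ from $K$, and some fractional answer has $z'\in K$.

**Step 2: rounding.** Suppose our population has finite size $M\ge n$. Call an arc fractional if its flow is not a multiple of $1/M$. If $(a,b)$ is fractional, so is some other arc $(a,b')$, and $b,b'$ are siblings.

Transfer flow between these two arcs until one of them stops being fractional. This can be done in either direction, and the two amounts sum to at most $1/M$. The two resulting discrepancies are
$$z'+s_+(\delta_b-\delta_{b'})\quad\text{and}\quad z'-s_-(\delta_b-\delta_{b'}),\qquad s_\pm\ge0,\quad s_++s_-\le n/M\le1.$$
By (c), there is $\sigma\in[0,1]$ such that $z'+s(\delta_b-\delta_{b'})\in K$ for all $s\in[-\sigma,1-\sigma]$. We cannot have both $s_+>1-\sigma$ and $s_->\sigma$, so one of the two transfers stays in $K$.

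The transfer keeps the flow nonnegative and reduces the number of fractional arcs. Repeating it gives a legal answer with $z'\in K$. ∎

## 6 Improvement of the Constant in a Special Case

In many systems an action can fail and leave the agent where it was. Uniformized continuous-time models can always be put in this form.

**Assumption 4.** $x\in\Gamma(x,u)$ for all $(x,u)\in\mathcal E$.

**Theorem 3.** *If Assumption 4 also holds, then Lemma 1, Theorems 1 and 2, Corollary 1, and Theorem 4 below hold with $\kappa=|\mathcal X|^2|\mathcal U|^2$.*

The proof is in Appendix F.

## 7 An Algorithm to Keep a Large Population Safe

Let the cost be instantaneous, $c_t=c(\theta_t)$, and suppose it can be evaluated. For finite $n$, the function $W_n$ is obtained by iterating
$$W(\mu)\leftarrow\min_{\theta\in\mathcal A_n(\mu)}\max\Big\{c(\theta),\ \max_{\mu'\in\mathcal R_n(\theta)}W(\mu')\Big\}\tag{3}$$
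from $W\equiv-\infty$. The iterates are finite-horizon values. Each sublevel set determines and contains the next one, so the iteration is stationary after $|\mathcal P_n(\mathcal X)|$ sweeps. Minimizers at the fixed point form an optimal strategy.

By Corollary 1, one such finite game determines $W_\infty$ within $S_C(\kappa+|\mathcal X|)/n$. It also yields a controller for every larger population.

**Algorithm 1.** The inputs are an integer $n_0\ge1$ and $N\ge n_0+|\mathcal X|$ agents with state distribution $\mu$.

1. Take the largest $k$ with $2^k(n_0+|\mathcal X|)\le N$. In each state $x$, keep $2^k\lfloor2^{-k}N\mu(x)\rfloor$ agents, and let the others act arbitrarily. Let $2^kn$ be the number of agents kept and $\tilde\mu$ their distribution.
2. Start populations at levels $j=0,\dots,k$ from $\tilde\mu$, where level $j$ has size $2^jn$. Level $k$ consists of the kept agents. The other levels are simulated.
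3. At each time, level $0$ plays a minimizer in (3) with $W=W_n$. For $j=0,\dots,k-1$, level $j+1$ answers level $j$ as in Theorem 1.
4. Observe the transition at level $k$. For $j=k-1,\dots,0$, level $j$ answers level $j+1$. Return to step 3.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 guarantees*
$$c(\theta_t^N)\le W_\infty(\mu)+7\kappa S_C/n_0$$
*for all $t$ and every realization. For a fixed model and fixed $n_0$, its offline cost is bounded independently of $N$. Each step computes action counts from state counts in time polynomial in $\log N$.*

The proof is in Appendix G. Neither the transition probabilities nor the rewards are used, only the supports.

## 8 Examples

Below, $\mu$ and $\nu$ denote the state and action marginals of $\theta$.

**The usual mean-field problem is the wrong limit.** There are two states, *working* and *failed*, and all agents start working. Action $0$ pays nothing and leads to *working*. Action $1$ pays $1$ and leads to *failed* with probability $1/10$. Take $c=\mu(\textit{failed})$ and $\zeta=1/2$. Constraining only the deterministic flow lets every agent use action $1$. In (H-CMARL), at most half of them may do so, for every $N$.

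**The order $1/N$ is optimal.** Take one state, two actions and $c=|\nu(1)-1/2|$. Then $W_\infty=0$, while $W_N=1/(2N)$ for odd $N$. Coordination is also necessary here. If all agents sample independently from one shared policy, the cost equals $1/2$ with positive probability.

**Independence cannot be dropped.** All agents start in *wait*, from which each either stays or moves to *decide*. An agent in *decide* guesses the outcome of a coin that is tossed afresh at each step and shared by all agents. It is absorbed in *good* if it is right and in *bad* otherwise. Take $c=\mu(\textit{bad})$. The continuum divides its guesses equally, so $W_\infty\le1/2$. With $N$ agents, nature releases them one at a time and makes every guess wrong. Hence $W_N=1$ for every $N$.

**Assumption 1 cannot be dropped.** Modify the first example so that actions $1$ and $2$ both pay $1$ and lead to *failed* with probability $|\nu(1)-1/2|$. Assumptions 2 and 3 hold. For every $\zeta\in(0,1)$, the value is $1/(1-\gamma)$ for even $N$ and at most $\zeta/(1-\gamma)$ for odd $N$. It has no limit.

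**The exponent $\alpha$ is optimal.** Appendix H proves the following.

**Proposition 1.** *For all $\gamma\in(0,1)$ and $S_P>1$, there are a model satisfying Assumptions 1–3 and a distribution $\mu_0$ such that, for every $\zeta\in(0,1)$ and along even $N$,*
$$V_\infty^*(\mu_0,\zeta)-V_N^*(\mu_0,\zeta)=\Omega(N^{-\alpha/2}).$$

## 9 Conclusions

Under hard constraints, a large population earns its reward along the mean-field flow, while its feasibility is decided by a mean-field game against nature. The indivisibility of agents costs only a bounded number of agents, over any horizon. Our results concern centrally coordinated policies and known supports, and we give no sample complexity for learning the reward. We do not know whether $\kappa$ can be made polynomial without Assumption 4.

## Appendix A. Proof of Corollary 1

Let $N$ be finite, and first suppose that the two games start from the same position. The planner in either game can simulate a near-optimal planner in the other, answering as in Theorem 1. The trajectories stay within $\kappa/N$, so the payments differ by at most $S_C\kappa/N$. Applying this in both directions bounds the difference of the values.

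Next compare two continuum games with different starting positions. Answer each move by copying the opponent's proportions, using any legal proportions where the opponent has no mass. Both positions are multiplied by the same stochastic matrix, so their $L_1$ distance never increases. The same simulation shows that $W_\infty$ and $Q_\infty$ are $S_C$-Lipschitz. The triangle inequality completes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preliminary Facts

By definition, $Q_N(\theta_{0:t})\ge c_t(\theta_{0:t})$. For every $N\le\infty$ and every $\mu'\in\mathcal R_N(\theta_t)$,
$$\min_{\theta'\in\mathcal A_N(\mu')}Q_N(\theta_{0:t},\theta')\le Q_N(\theta_{0:t}).\tag{4}$$
Indeed, the inequality with an infimum follows by taking the first move of a near-optimal strategy. The infimum is attained by finiteness, or by compactness and (1). Likewise $W_N(\mu)=\min_{\theta\in\mathcal A_N(\mu)}Q_N(\theta)$.

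Since $P^{\mathrm{MF}}(\theta)\in\mathcal R_\infty(\theta)$, (4) shows that every finite plan satisfying the constraint of (H-CMFC) extends to a feasible infinite plan. In particular, (H-CMFC) is feasible when $\zeta\ge W_\infty(\mu_0)$.

Call a transition *typical* if $|\mu^N_{t+1}-P^{\mathrm{MF}}(\theta^N_t)|_1\le a_N$. By Hoeffding's inequality and a union bound over subsets of $\mathcal X$, the conditional probability of an atypical transition is at most
$$2^{|\mathcal X|}\exp(-Na_N^2/2)<1/N.$$
Let $\Omega_T$ be the event that the first $T-1$ transitions are typical. Under any policy, it has positive probability, and its complement has probability at most $T/N$.

Suppose that a plan and an $N$-agent trajectory satisfy
$$|\theta^N_t-\theta_t|_1\le|\mu_t^N-\mu_t|_1+|\mathcal X||\mathcal U|/N.\tag{5}$$
While transitions are typical, $d_t=|\theta_t^N-\theta_t|_1$ obeys $d_0\le\epsilon_N$ and $d_{t+1}\le S_Pd_t+\epsilon_N$. Hence $d_t\le\Delta$ for $t<T$, and (1) gives
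$$|Q_N(\theta^N_{0:t})-Q_\infty(\theta_{0:t})|\le G_C.\tag{6}$$
On $\Omega_T$, the two discounted rewards differ by at most $(S_R\Delta+2M_R\gamma^T)/(1-\gamma)$. Any two discounted rewards differ by at most $2M_R/(1-\gamma)$.

### B.2 The Lower Bound

Take a plan that is feasible at budget $\zeta-G_C$. While $t<T$ and all earlier transitions were typical, apply the action proportions of $\theta_t$ to $\mu_t^N$. Round each entry up or down to a multiple of $1/N$, keeping the state marginal. This gives (5), so $Q_N(\theta^N_{0:t})\le\zeta$ by (6).

At all later times, choose a minimizer in (4). Then $c_t\le Q_N\le\zeta$ at all times, on every realization. By B.1, the expected reward is at least that of the plan minus $G_R$.

### B.3 The Upper Bound

Take a feasible $N$-agent policy. Every joint history of positive probability has $Q_N(\theta^N_{0:t})\le\zeta$. To see this, note that independence and Assumption 1 give each element of $\mathcal R_N(\theta_t^N)$ positive conditional probability. The planner can therefore respond to any move of nature by extending the joint history to another one of positive probability. All such histories satisfy the constraint.

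Fix a history in $\Omega_T$ that has positive probability. Define a plan for $t<T$ by applying the action proportions of $\theta_t^N$ to $\mu_t$, with arbitrary proportions in empty states. Then (5) holds, so $Q_\infty(\theta_{0:t})\le\zeta+G_C$ for $t<T$.

Extend this plan to a feasible one. Its reward is at most $V_\infty^*(\mu_0,\zeta+G_C)$. Averaging over histories and using B.1 proves (2).

### B.4 The Rate

The function $V_\infty^*(\mu_0,\cdot)$ is finite and nondecreasing on $(W_\infty(\mu_0),\infty)$. It is therefore continuous outside a countable set and differentiable almost everywhere.

For large $N$, take $T=\lceil\ln(1/\epsilon_N)/\ln(S_P/\gamma)\rceil$. If $S_P>1$, then $\gamma^T$ and $\Delta$ are $\mathcal O(\epsilon_N^\alpha)$. If $S_P=1$, they are $\mathcal O(\epsilon_N\ln N)$. The terms $\kappa/N$ and $T/N$ are smaller. Now (2) gives convergence at points of continuity and the stated rate at points of differentiability. ∎

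## Appendix C. Proof of Lemma 1

An *expression* is a finite tree that evaluates to a vector on one layer. Its leaves are arbitrary vectors on either layer. An internal node either applies $\mathsf B$ to its child or adds two children on the same layer.

Put $\operatorname{osc}\phi=\max\phi-\min\phi$ and
$$H(\phi)=\frac12\sum_{\{b,b'\}}|\phi(b)-\phi(b')|,$$
where the sum is over sibling pairs in the layer of $\phi$. The *weight* of an expression is the sum of $\operatorname{osc}$ over its leaves. Its *gain* is the sum of $H(\phi)+H(\phi')-H(\phi+\phi')$ over its addition nodes, where $\phi,\phi'$ are the values being added.

**Lemma 2.** *Every expression satisfies $\text{gain}\le\frac\kappa2\,\text{weight}$.*

The proof is in Appendix D. Define
$$h(\phi)=\inf\Big\{\tfrac\kappa2\,\text{weight}-\text{gain}\ :\ \text{the expression has value }\phi\Big\}.$$
Lemma 2 and the one-leaf expression give $0\le h(\phi)\le\frac\kappa2\operatorname{osc}\phi$. Scaling the leaves shows that $h$ is positively homogeneous.

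Applying $\mathsf B$ to an expression changes neither its weight nor its gain, so $h(\mathsf B\phi)\le h(\phi)$. Adding two expressions gives
$$h(\phi+\phi')\le h(\phi)+h(\phi')-\big[H(\phi)+H(\phi')-H(\phi+\phi')\big].$$

On each layer, $h-H$ is therefore finite, positively homogeneous and subadditive. It is the support function of a nonempty compact convex set $K'$. The function $H$ is the support function of the Minkowski sum
$$Z=\sum_{\{b,b'\}}\big[-\tfrac12,\tfrac12\big](\delta_b-\delta_{b'}).$$
Put $K=K'+Z$. Its support function is $h$, which gives (b). Each segment in (c) is a Minkowski summand of $K$, which gives (c).

Finally, $h\ge0$ implies $0\in K$. For $z\in K$ we have $\langle z,\phi\rangle\le\frac\kappa2\operatorname{osc}\phi$. Taking $\phi=\pm\mathbf 1$ and $\phi=\operatorname{sign}z$ gives (a). ∎

## Appendix D. Proof of Lemma 2

Identify subsets of a layer with their indicator vectors. Then $\mathsf B$ maps sets to sets and preserves inclusion. Two sets *cross* if neither contains the other.

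A *run* is a finite sequence of operations on a multiset of sets, which we call *particles*. The multiset starts empty, and all its particles lie on one current layer. There are three operations.

- An *insertion* adds any subset of the current layer.
- A *shift* applies $\mathsf B$ to every particle and changes the current layer.
- An *uncrossing* replaces crossing particles $D,D'$ by $D\cap D'$ and $D\cup D'$. Its gain is the resulting decrease in the sum of $H$ over the particles.

**Lemma 3.** *A run with $w$ insertions has total gain at most $\kappa w/2$.*

The proof is in Appendix E.

For a fixed tree, weight and gain are continuous and positively homogeneous in the leaves. Adding a constant to a leaf changes neither. We may therefore assume that every leaf $\phi$ is an integer vector with minimum $0$. It is then the sum of the $\operatorname{osc}\phi$ nested sets $\{\phi\ge j\}$, $1\le j\le\operatorname{osc}\phi$.

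For any nested sets $D_1,\dots,D_k$,
$$\mathsf B\Big(\sum_i\mathbf 1_{D_i}\Big)=\sum_i\mathsf B\mathbf 1_{D_i},\qquad H\Big(\sum_i\mathbf 1_{D_i}\Big)=\sum_iH(\mathbf 1_{D_i}),\tag{7}$$
because all the indicators are nondecreasing along one ordering of the layer.

We represent the value of each node by a nested family of particles. At a $\mathsf B$ node, apply $\mathsf B$ to the child's family. At an addition node, unite the two families and uncross until the result is nested. This terminates, since each uncrossing increases $\sum|D|^2$, and it preserves the sum of the indicators. By (7), these uncrossings have the same total gain as the node.

It remains to arrange the operations into one run. Define the depth of a node as the number of $\mathsf B$ nodes strictly above it. Nodes of equal depth have values on the same layer. Process the depths in decreasing order. At each depth, insert the particles of the leaves, perform the additions from children to parents, and then shift unless the depth is $0$. At each shift, every existing family belongs to a child of a $\mathsf B$ node, as required.

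The number of insertions equals the weight of the expression, and the gains agree. Lemma 3 now gives the claim. ∎

## Appendix E. Proof of Lemma 3

Put $m=2^{|\mathcal X|}\ge2$ and $H^*=|\mathcal X|^2|\mathcal U|^2/8$. Every set $D$ has $0\le H(D)\le H^*$. We use two facts.

**(F1)** A shift never makes two comparable sets cross.

**(F2)** Uncrossing $D,D'$ does not increase the number of particles that cross a given set $C$. If $C=D$, it lowers that number by one.

For (F2), suppose first that $C$ is comparable to both $D$ and $D'$. Since these two cross, $C$ lies below both or above both, and is comparable to both outputs. If $C$ is comparable to exactly one input, it is comparable to at least one output. Finally, $D$ crosses one input and neither output.

Call a set *periodic* if $\mathsf B^{2i}D=D$ for some $i\ge1$. The map $\mathsf B$ is a bijection between the periodic sets of the two layers, so each layer has at most $m$ of them. Every subset of $\mathcal X$ is periodic after $2m$ shifts.

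### E.1 Uncrossings with a Periodic Input

Count the crossing pairs that consist of a particle and a periodic subset of the current layer. An insertion raises this count by at most $m$. By (F1), the bijection and (F2), no other operation raises it. An uncrossing with a periodic input lowers it by at least one.

There are therefore at most $mw$ such uncrossings. Their total gain is at most $2H^*mw$.

### E.2 The Remaining Uncrossings

Keep the non-periodic particles in a *pool*, as follows.

- Inserting a non-periodic particle is a *birth*.
- An uncrossing with a periodic input removes its other input from the pool, if it is there. Its non-periodic outputs are births.
- After a shift, or an uncrossing of two pool particles, the particles that have become periodic are removed one at a time.

By E.1, the total number $\beta$ of births is at most $(2m+1)w$.

Let $\ell$ be the size of the pool, and put
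$$\Phi=\ell^2+\#\{\text{unordered crossing pairs in the pool}\}.$$
Then $\ell^2\le\Phi\le\frac32\ell^2$. A birth raises $\Phi$ by at most $3\ell+1$, and so raises $\sqrt\Phi$ by at most $3/2$. No other event raises $\Phi$. The total decrease of $\sqrt\Phi$ during the run is thus at most $3\beta/2$.

Add shifts at the beginning and end, so that the run starts on $\mathcal X$ and divides into blocks of exactly $2m$ shifts. Each block ends with a shift and its removals. Let block $i$ start with $k_i$ particles in the pool and contain $\beta_i$ births. Throughout this block, $\ell\le k_i+\beta_i$.

*Gain in a block.* Between two shifts, uncrossings within the pool lower the pool's sum of $H$ by their gain. Removals do not raise this sum, and each birth raises it by at most $H^*$. These uncrossings therefore gain at most $H^*(k_i+\beta_i)$ between two shifts. In the whole block they gain at most
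$$2mH^*(k_i+\beta_i).\tag{8}$$

*Decrease of $\sqrt\Phi$ in a block.* Suppose $k_i\ge1$. At the start of the block, at least $k_i/m$ pool particles are equal. Mark them. A particle loses its mark when it is removed or uncrossed. Marked particles stay equal to one another, so they lose their marks one at a time. None is still marked at the end of the block, because it would be periodic by then.

Suppose one of $j$ marked particles loses its mark. If it is removed, $\ell^2$ falls by $2\ell-1\ge j$. If it is uncrossed within the pool, the uncrossed pair stops crossing, and by (F2) each of the other $j-1$ marked particles loses a crossing. In both cases $\Phi$ falls by at least $j$. Hence $\sqrt\Phi$ falls by at least $j/(\sqrt6\,(k_i+\beta_i))$.

Summing over $j$, the decrease in block $i$ is at least
$$\frac{k_i^2}{2\sqrt6\,m^2(k_i+\beta_i)}\ \ge\ \frac{k_i-\beta_i}{5m^2}.$$
The bound on the right also holds when $k_i=0$.

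*Summing over blocks.* We obtain $\sum_i(k_i-\beta_i)\le\frac{15}2m^2\beta$, and therefore $\sum_i(k_i+\beta_i)\le8m^2\beta$. By (8) and E.1, the total gain is at most
$$\big[16m^3(2m+1)+2m\big]H^*w\ \le\ 41\,m^4H^*w\ \le\ \kappa w/2.\qquad∎$$

## Appendix F. Proof of Theorem 3

It suffices to prove Lemma 2 with the new $\kappa$. Assumption 4 gives $\mathsf B^2\phi\ge\phi$ for $\phi\in\mathbb R^{\mathcal X}$. Normalize every leaf to have minimum $0$. An expression of weight $w$ then has all coordinates of its value in $[0,w]$.

Fix a sibling pair, and let $g$ be its contribution to the gain. We use the identities
$$\tfrac12|s-t|=\tfrac{s+t}2-\min\{s,t\}=\max\{s,t\}-\tfrac{s+t}2.$$

**A pair of states $y,y'$.** Put $G(\phi)=\min\{\phi(y),\phi(y')\}$. We claim that $g\le G(\phi)$ if the expression has value $\phi\in\mathbb R^{\mathcal X}$, and that $g\le G(\mathsf B\psi)$ if it has value $\psi\in\mathbb R^{\mathcal E}$.

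This holds at leaves. An addition on $\mathcal X$ contributes exactly $G(\phi+\phi')-G(\phi)-G(\phi')$. An addition on $\mathcal E$ contributes nothing, and $G\circ\mathsf B$ is superadditive. Applying $\mathsf B$ preserves the claim because $\mathsf B^2\phi\ge\phi$. By induction, $g\le w$.

**A pair $e,e'\in\mathcal E$.** Put
$$D=\Gamma(e)\cup\Gamma(e'),\qquad\bar\psi=\max\{\psi(e),\psi(e')\},\qquad G(\phi)=\sum_{y\in D}\phi(y)-\max_{y\in D}\phi(y).$$
The function $G$ is nondecreasing and superadditive. We prove two statements by induction.

(i) If the value is $\phi\in\mathbb R^{\mathcal X}$, then $g\le w+G(\phi)$.

(ii) If the value is $\psi\in\mathbb R^{\mathcal E}$, there is $\phi\ge0$ with $\mathsf B\phi\le\psi$ and $g\le w+\sum_{y\in D}\phi(y)-\bar\psi$.

Both hold at leaves, with $\phi=0$ in (ii). An addition on $\mathcal X$ preserves (i) by superadditivity. An addition on $\mathcal E$ contributes $\bar\psi+\bar\psi'-\overline{\psi+\psi'}$, so (ii) holds with the sum of the two witnesses, since $\mathsf B$ is subadditive on $\mathbb R^{\mathcal X}$.

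Applying $\mathsf B$ turns (i) into (ii), because $\overline{\mathsf B\phi}=\max_D\phi$. In (ii) we have $\bar\psi\ge\max_D\phi$ and $\phi\le\mathsf B^2\phi\le\mathsf B\psi$. So (ii) implies $g\le w+G(\mathsf B\psi)$, which is (i) after applying $\mathsf B$. This completes the induction and shows that $g\le|\mathcal X|w$ on either layer.

Summing over all sibling pairs, the gain is at most
$$\Big[\binom{|\mathcal X|}2+|\mathcal X|^2\binom{|\mathcal U|}2\Big]w\le\frac{|\mathcal X|^2|\mathcal U|^2}{2}\,w.\qquad∎$$

## Appendix G. Proof of Theorem 4

Step 1 gives $n_0\le n<2(n_0+|\mathcal X|)$. The agents set aside form a fraction at most $|\mathcal X|/n$ of the population. Including them changes an empirical distribution by at most $2|\mathcal X|/n$.

By Corollary 1, the cost at level $0$ never exceeds
$$W_n(\tilde\mu)\le W_\infty(\mu)+S_C(\kappa+2|\mathcal X|)/n.$$
By Theorem 1, levels $0$ and $k$ stay within $\sum_{j<k}\kappa/(2^jn)\le2\kappa/n$. Hence
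$$c(\theta_t^N)\le W_\infty(\mu)+S_C(3\kappa+4|\mathcal X|)/n\le W_\infty(\mu)+7\kappa S_C/n_0.$$

It remains to compute the answers. Let $p$ and $q$ now be the integer count vectors at levels $j+1$ and $j$. Section 5 keeps $p-2q$ among the integer points of $2K_{\mathcal X}$ or $2K_{\mathcal E}$. These two finite sets do not depend on $j$ or $N$.

Consider any pair of sets of integer vectors, one on each layer, that contain $0$ and lie in the $L_1$ ball of radius $2\kappa$. The assertion that, whenever $p-2q$ lies in one set, every move has an answer that places it in the other is a sentence of Presburger arithmetic. It is therefore decidable. A valid pair exists, so exhaustive search finds one offline, and any valid pair gives the distance bound used above.

Each answer is then found by solving a bounded number of integer programs with a fixed number of variables. This takes time polynomial in $\log N$ (Lenstra, 1983), and there are $k\le\log_2N$ pairs of levels. ∎

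## Appendix H. Proof of Proposition 1

Put $\lambda=S_P$ and $\mathcal X=\mathcal U=\{0,1\}$. Write $\xi_t=\mu_t(1)-\frac12$ and $v_t=\nu_t(1)$, and start with $\xi_0=0$. Every agent moves to state $1$ with probability $\frac12+\lambda\xi_t$, truncated to $[\frac14,\frac34]$. The reward is $r=u$, and
$$c_t=\min\{v_0+|\xi_t|,\ v_t\}.$$
Assumptions 1–3 hold.

Feasibility at time $0$ requires $v_0\le\zeta$. The plan with $v_0=\zeta$ and $v_t=1$ for $t\ge1$ has $\xi_t=0$. It is feasible for (H-CMFC), because switching to $v=0$ is always safe. Hence $V_\infty^*=\zeta+\gamma/(1-\gamma)$.

Put $\rho=N^{-\alpha/2}$ and $T=1+\lceil\ln(\rho\sqrt N)/\ln\lambda\rceil$, so that $\gamma^T=\Theta(\rho)$. In the $N$-agent system, let $F$ be the event that $|\xi_t|>\rho$ for some $1\le t\le T$. On $F$, a feasible policy either has $v_0\le\zeta-\rho$ or has $v_t\le\zeta$ at such a time. Its reward then falls short of $V_\infty^*$ by at least $\min\{\rho,(1-\zeta)\gamma^T\}$. Its reward never exceeds $V_\infty^*$. It remains to bound $\mathbb P(F)$ away from zero.

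The innovations $\omega_t=\xi_t-\mathbb E[\xi_t\mid\xi_{0:t-1}]$ have conditional variance at most $1/(4N)$. For large $N$ we have $\lambda\rho\le1/4$, so outside $F$ no truncation occurs before time $T$. Thus, outside $F$,
$$\Big|\omega_1+\sum_{t=2}^T\lambda^{1-t}\omega_t\Big|=\lambda^{1-T}|\xi_T|\le N^{-1/2}.$$

Put $A=(\lambda^2-1)^{-1/2}$. Given $\omega_1$, Chebyshev's inequality bounds the absolute value of the sum over $t\ge2$ by $A/\sqrt N$ with probability at least $3/4$. By the central limit theorem, $|\omega_1|>(A+1)/\sqrt N$ with probability bounded away from zero for large $N$. These two events together imply $F$. ∎
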